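# Sobolev-type bounds for approximation by Heaviside plane waves: order √d derivatives are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of partial derivatives whose $\mathcal L_1$-norms are needed to bound variation with respect to half-spaces is determined up to a constant factor. The bound of Kainen, Kůrková and Vogt, valid for $d$ odd, uses all $\binom{2d-1}{d}$ derivatives of order $d$. It is shown that for every $d\ge3$ at most $10\sqrt d$ of them suffice, while no set of $\sqrt d$ or fewer partial derivatives, of any orders, does. It is also shown that no variable has to be differentiated more than twice, and that "twice" cannot be improved. For the resulting seminorm, the constant is exponentially smaller than the original one. Rates of approximation by linear combinations of characteristic functions of half-spaces follow.

**Keywords:** variation with respect to half-spaces, rates of approximation, mixed derivatives, Sobolev seminorm, Radon transform, Latin square, neural networks.

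## 1 Introduction

A smoothness condition which guarantees a rate of approximation in $d$ variables usually involves a number of derivatives that grows exponentially with $d$. It is natural to ask how many of them are needed.

For linear combinations of $n$ characteristic functions of half-spaces, the functions computed by networks of $n$ Heaviside perceptrons, rates are obtained from Barron's *variation with respect to half-spaces* [1]. By the Maurey–Jones–Barron theorem [16, 7, 2], finite variation implies an $\mathcal L_2$-error of order $n^{-1/2}$.

Kainen, Kůrková and Vogt [8] proved that for $d$ odd, the variation of a sufficiently smooth and decaying function $f$ is at most
$$k_d\max_{|\alpha|=d}\|D^\alpha f\|_1,\qquad k_d=\frac{2\pi\,(d/4\pi)^{d/2}}{\Gamma(d/2)}\sim\sqrt{\pi d}\Big(\frac e{2\pi}\Big)^{d/2}.$$
Radon transform descriptions of such norms were developed further by Ongie et al. [15]. Sobolev and Besov spaces were embedded into variation spaces by Mao, Siegel and Xu [14], He and Tian [6], and Li and Wang [12]. These embeddings assume isotropic smoothness.

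The closest result with fewer derivatives known to us is due to Kolyada [9]. It implies that the $d$ pure derivatives of order $d$ control the $\mathcal L_1$-norm of the Fourier transform. Related endpoint inequalities were proved by Bourgain and Brezis [3], Van Schaftingen [19] and, in anisotropic form, Stolyarov [18]. With fewer derivatives than variables there is an additional difficulty: the seminorm is invariant under a group of dilations with several parameters, and contributions from all these scales have to be summed.

In this paper we show that the least number $m(d)$ of derivatives of order $d$ which control variation satisfies
$$\sqrt d<m(d)\le10\sqrt d\qquad(d\ge3).$$
We also show that for odd $d\ge 3$ the bound of [8] holds, with a constant below $0.97^dk_d$, when the maximum is restricted to $\alpha\in\{0,1,2\}^d$. A similar estimate holds for even $d\ge4$.

The paper is organized as follows. Section 2 recalls variation and rates of approximation. Section 3 compares variation with integrals of the Radon transform, and Section 4 proves the inequality which sums the scales. Sections 5 and 6 give the upper and the lower bound on $m(d)$. Section 7 treats derivatives of order at most two in each variable, and Section 8 discusses the limits of the results.

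## 2 Variation and rates of approximation

Let $\vartheta$ be the Heaviside function and $H_d$ the set of characteristic functions of closed half-spaces of $\mathbb R^d$, $d\ge2$. Variation with respect to half-spaces is
$$\|f\|_{H_d}=\inf\{c>0: f/c\in\operatorname{cl}\operatorname{conv}(H_d\cup-H_d)\},$$
with closure in the supremum norm. It dominates the supremum norm, is invariant under invertible affine substitutions, and is lower semicontinuous under uniform convergence. If $f$ is an integral of elements of $H_d$ against an integrable weight, then $\|f\|_{H_d}$ is at most the $\mathcal L_1$-norm of the weight. This is [8, Theorem 3.3] for continuous weights, and follows in general by density.

We write $\operatorname{span}_nH_d$ for the set of linear combinations of $n$ elements of $H_d$. The first estimate below is the Maurey–Jones–Barron theorem. The second is due to Ma, Siegel and Xu [13]; see also [17, Theorem 3].

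**Theorem 2.1** *If $\Omega\subset\mathbb R^d$ has finite measure $|\Omega|$, then $\|f-\operatorname{span}_nH_d\|_{\mathcal L_2(\Omega)}\le|\Omega|^{1/2}\|f\|_{H_d}n^{-1/2}$. If $\Omega$ is bounded, then $\|f-\operatorname{span}_nH_d\|_{\mathcal L_\infty(\Omega)}\le C_d\|f\|_{H_d}n^{-1/2-1/(2d)}$.*

For a finite nonempty set $A\subset\mathbb N_0^d$, let $\mathcal W_A$ consist of the real continuous functions which tend to zero at infinity and whose distributional derivatives $D^\alpha f$, $\alpha\in A$, are integrable. Put
$$|f|_A=\max_{\alpha\in A}\|D^\alpha f\|_1 .$$
Let $k(A)\le\infty$ be the least constant such that $\|f\|_{H_d}\le k(A)|f|_A$ on $\mathcal W_A$. Thus $m(d)$ is the least cardinality of a set $A$ of multi-indices of degree $d$ with $k(A)<\infty$. For sets of degree $d$, the class $\mathcal W_A$ contains the polynomially vanishing functions of [8].

We write $\mathbf 1=(1,\dots,1)$, $e_i$ for the coordinate vectors, and $\mathbb R_*^d=(\mathbb R\setminus\{0\})^d$. For a vector $u$, put $\|u\|=\max|u_i|$, $|u|=\sum|u_i|$ and $u_i^\pm=\max(\pm u_i,0)$. Expressions such as $2^ux$ are taken coordinatewise. Constants $C,c>0$ may change from line to line and may depend on $d$ and $A$, except in Section 7.

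The Fourier transform is $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$. For $f\in\mathcal W_A$ it agrees on $\mathbb R_*^d$ with the continuous function $(\mathrm i\xi)^{-\alpha}\widehat{D^\alpha f}$. A *multiplier* is the Fourier transform of a finite measure, normed by the total variation of that measure.

Fix an even smooth function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\psi(t)=\chi(t)-\chi(2t)$ and, for $j\in\mathbb Z^d$,
$$\psi_j(\xi)=\prod_i\psi(2^{-j_i}\xi_i),\qquad \chi_N(\xi)=\sum_{\|j\|\le N}\psi_j(\xi)=\prod_i\big(\chi(2^{-N}\xi_i)-\chi(2^{N+1}\xi_i)\big).$$
The multipliers $\chi_N$ have bounded norms. Let $f^N$ have transform $\chi_N\hat f$. If $f$ is continuous and tends to zero at infinity, then $f^N\to f$ uniformly, as one sees by first taking $f$ of compact support.

## 3 Variation and the Radon transform

For $g\in\mathcal L_1(\mathbb R^d)$ and $v\ne0$, let $R_vg$ be the image of $g\,dx$ under $x\mapsto v\cdot x$. Its Fourier transform is $\hat g(tv)$, and $\|R_vg\|_1\le\|g\|_1$. Let $\Pi=\{v\in\mathbb R^d:v_d=1\}$.

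We begin with a form of the integral formula of [10, 8, 15] suited to our hypotheses. For $v\in\mathbb R_*^d$, put $W_f(v)=\|w_v\|_1$ if there is $w_v\in\mathcal L_1(\mathbb R)$ with
$$\hat w_v(t)=\mathrm it|t|^{d-1}\hat f(tv)\qquad(t\ne0),$$
and put $W_f(v)=\infty$ otherwise.

**Proposition 3.1** *If $|\alpha|=d$ and $f\in\mathcal W_{\{\alpha\}}$, then $\|f\|_{H_d}\le(2\pi)^{1-d}\int_\Pi W_f(v)\,dv$.*

**Proof.** The function $f^N$ is integrable and has compact spectrum in $\mathbb R_*^d$. Fourier inversion with $\xi=tv$ gives $f^N(x)=(2\pi)^{1-d}\int_\Pi F_v(v\cdot x)\,dv$, where $\hat F_v(t)=|t|^{d-1}\widehat{f^N}(tv)$. As $F_v$ is the convolution of $R_vf^N$ with a Schwartz function, its derivative $w_v^N$ is integrable and $F_v(s)=\int w_v^N(b)\vartheta(s-b)\,db$. So the assertion holds for $f^N$.

For a test function $\varphi$ we have
$$\int D^\alpha f(x)\varphi(x/R)\,dx=\pm\int f(Rx)D^\alpha\varphi(x)\,dx\to0\qquad(R\to\infty).$$
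Thus $\int D^\alpha f=0$, and hence $\int w_v=0$ whenever $w_v$ exists. The multipliers $t\mapsto\chi_N(tv)$ are bounded uniformly in $N$ and $v$, and they tend strongly to the identity on integrable functions of mean zero. Therefore $w_v^N\to w_v$ in $\mathcal L_1$ and $W_{f^N}\le CW_f$. In particular $w_v$ exists exactly when $(w_v^N)$ is Cauchy, so $W_f$ is measurable. Dominated convergence and lower semicontinuity finish the proof. □

In the rest of this section, $\kappa$ is a real function with $\hat\kappa\in C_c^\infty(\mathbb R\setminus\{0\})$, and constants may depend on it. For a compactly supported function $s$ on $\Pi\times\mathbb R$ with $|s|\le1$, put
$$\Phi_s(x)=\iint s(v,b)\,\kappa(b-v\cdot x)\,db\,dv .$$
With $\hat s$ denoting the transform in $b$, Fubini's theorem and Fourier inversion give
$$\int g\,\Phi_s=\iint s\cdot(\kappa*R_vg)\,db\,dv,\qquad \hat\Phi_s(tv)=(2\pi)^{d-1}|t|^{1-d}\hat\kappa(-t)\hat s(v,t).\tag{3.1}$$

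**Lemma 3.2** *For every real Schwartz function $g$, $\int_\Pi\|\kappa*R_vg\|_1dv\le C\|g\|_{H_d}$.*

**Proof.** Let $s$ be smooth. Then $\Phi_s$ is a Schwartz function, and $R_v\Phi_s=0$ if $v_d=0$. For $v\in\Pi$, (3.1) shows that $R_v\Phi_s$ is the derivative of $\kappa_1*s(v,\cdot)$ for a fixed Schwartz function $\kappa_1$. So the integral of $\Phi_s$ over any half-space has modulus at most $\|\kappa_1\|_1$. Hence $|\int g\Phi_s|\le\|\kappa_1\|_1\|g\|_{H_d}$, and we take the supremum over $s$. □

For a bound in the other direction we use sets which are one-dimensional above a given scale. A *$j$-box* is a closed axis-parallel box with sides $2^{-j_i}$. For $K\ge1$, call a closed set *$(j,K)$-thin* if, for every $\rho\ge1$, its part in any axis-parallel box with sides $\rho2^{-j_i}$ can be covered by at most $K\rho$ $j$-boxes.

Let $0<\delta<1/(d+2)$. This parameter will be fixed in terms of $A$. Define
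$$[g]_j=\sup\Big\{K^{-\delta}\int_U|g| : K\ge1,\ U\text{ is }(j,K)\text{-thin}\Big\}\le\|g\|_1 .$$
We say that a set has *$j$-density at most $\eta$* if it fills at most the fraction $\eta$ of each $j$-box.

**Lemma 3.3** *Let $g\in\mathcal L_1(\mathbb R^d)$ and $j,w\in\mathbb Z^d$.*

*(i) Applying a multiplier of norm $M$ increases $[g]_j$ by a factor of at most $M$.*

*(ii) $[g]_j\le2^{\delta|w|}[g]_{j+w}$.*

*(iii) Suppose $\hat g$ is supported where $|\xi_i|\le2^{j_i+|w_i|+1}$ for all $i$. If $U$ is $(j,K)$-thin and $E$ has $j$-density at most $\eta$, then*
$$K^{-\delta}\int_{U\cap E}|g|\le C\eta^\delta2^{\delta|w|}[g]_j .$$

**Proof.** Part (i) holds because $[\cdot]_j$ is translation invariant. Part (ii) holds because a $(j,K)$-thin set is $(j\pm e_i,2K)$-thin.

For (iii), rescale to $j=0$ and put $p(x)=(1+\|x\|)^{-d-1}$. The multiplier $\prod_i\chi(2^{-|w_i|-1}\xi_i)$ reproduces $g$, and its kernel is bounded by $C2^{|w|}p$. Hence $\sup_Q|g|\le C2^{|w|}\int_Qp*|g|$ for every unit cube $Q$. The union $U'$ of the closed lattice cubes meeting $U$ is $(0,CK)$-thin, so
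$$\int_{U\cap E}|g|\le C\eta2^{|w|}\int_{U'}p*|g|\le C\eta2^{|w|}K^\delta[g]_0 .$$
The left side is also at most $K^\delta[g]_0$, and $\min(1,t)\le t^\delta$. □

The next lemma localizes the Plancherel argument used in [14].

**Lemma 3.4** *For $g\in\mathcal L_1(\mathbb R^d)$, $\ \int_{v\in\Pi,\ \|v\|\le4}\|\kappa*R_vg\|_1dv\le C[g]_0$.*

**Proof.** Let $s$ be supported where $\|v\|\le4$. Then $\Phi_s$ and its gradient are bounded by $C$.

Let $Q$ be a cube with centre $x_0$ and side $\rho\ge1$. Write $s=s'+s''$, where $s'$ is the restriction of $s$ to $|b-v\cdot x_0|\le4d\rho$. By (3.1) and Plancherel's theorem, $\|\Phi_{s'}\|_2^2\le C\|s'\|_2^2\le C\rho$. The decay of $\kappa$ gives $|\Phi_{s''}|\le C\rho^{-d}$ on $Q$. Thus $\int_Q|\Phi_s|^2\le C\rho$.

Each point of $U_\lambda=\{|\Phi_s|\ge\lambda\}$ is the centre of a ball of radius $c\lambda\le1/4$ on which $|\Phi_s|\ge\lambda/2$. So a $\frac12$-separated subset of $U_\lambda\cap Q$ has at most $C\lambda^{-d-2}\rho$ points, and $U_\lambda$ is $(0,C\lambda^{-d-2})$-thin. Consequently
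$$\int|g\Phi_s|=\int_0^C\!\!\int_{U_\lambda}|g|\,dx\,d\lambda\le C[g]_0\int_0^C\lambda^{-\delta(d+2)}d\lambda\le C[g]_0 .$$
Now take the supremum over $s$ in (3.1). □

## 4 A Sobolev-type inequality on thin sets

The dilations which act in the same way on all the derivatives in $A$ are described by the subspace
$$L(A)=\{u\in\mathbb R^d:\alpha\cdot u=\alpha'\cdot u\text{ for all }\alpha,\alpha'\in A\}.$$
Put $\Lambda=L(A)\cap\mathbb Z^d$. Call $A$ *admissible* if for each $\alpha\in A$ there are $\beta\in\operatorname{conv}A$ and $J\subseteq\{i:\beta_i>\alpha_i\}$ such that
$$\max\Big(\sum_{i\in J}u_i^+,\ \sum_{i\in J}u_i^-\Big)>\|u\|\qquad\text{for all }u\in L(A)\setminus\{0\}.\tag{4.1}$$

Under (4.1), thin sets of different scales have small overlap once a set of small density is removed from each. Passing to such major subsets is familiar from the theory of sparse families [11].

Given $J$, let $\nu$ be the product measure with factor $\delta_0-\delta_1$ (a difference of unit point masses) for $i\in J$, and factor $\check\psi(y_i)\,dy_i$ for $i\notin J$. For $\mu\in\mathcal L_1(\mathbb R^d)$ put
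$$g_j(x)=\int\mu(x-2^{-j}y)\,d\nu(y).\tag{4.2}$$

**Lemma 4.1** *Let $J$ satisfy (4.1), and let $k\in\mathbb Z^d$, $K\ge1$ and $0<\eta\le\frac12$. For $j\in k+\Lambda$ let $U_j$ be $(j,K)$-thin, possibly empty. Then there are sets $E_j$ of $j$-density at most $\eta$ such that*
$$\sum_{j\in k+\Lambda}\int_{U_j\setminus E_j}|g_j|\le C\log^d(K/\eta)\,\|\mu\|_1 .$$

**Proof.** By compactness there is $\tau>0$ such that the left side of (4.1) is at least $(1+2\tau)\|u\|$ on $L(A)$. Put
$$\Lambda_+=\Big\{u\in\Lambda:\sum_{i\in J}u_i^+\ge(1+2\tau)\|u\|\Big\},$$
so that $\Lambda=\Lambda_+\cup-\Lambda_+$. For $M$ to be chosen, let $E_j$ be the union, over $u\in\Lambda_+$ with $\|u\|>M$, of the closed sets
$$E_{j,u}=\{x'-2^{-j-u}y+2^{-j}y:\ x'\in U_{j+u},\ y\in\operatorname{supp}\nu,\ \|y\|\le2^{\tau\|u\|}\}.$$

To estimate the density, rescale to $j=0$ and take a unit cube $Q$. The points $x'$ which contribute to $E_{0,u}\cap Q$ lie in a box with sides $3\cdot2^{(1+\tau)\|u\|}2^{-u_i}$. They are therefore covered by at most $3K2^{(1+\tau)\|u\|}$ $u$-boxes. Since $y_i\in\{0,1\}$ for $i\in J$, each such box contributes a subset of $Q$ of measure at most
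$$\prod_{i\in J}\min(1,2^{1-u_i})\le2^d2^{-(1+2\tau)\|u\|}.$$
So the density of $E_j$ is at most $CK\sum_{\|u\|>M}2^{-\tau\|u\|}$. This is at most $\eta$ for $M=C\log(K/\eta)$.

The sum in the lemma is at most
$$\iint|\mu(x)|\ \#\{j:x+2^{-j}y\in U_j\setminus E_j\}\,dx\,d|\nu|(y).$$
Any two counted indices can be written as $j$ and $j+u$ with $u\in\Lambda_+$. If $\|u\|>M$ and $2^{\tau\|u\|}\ge\|y\|$, the choice $x'=x+2^{-j-u}y$ shows that $x+2^{-j}y\in E_j$, which is impossible. So the count is at most $C(M+\log(2+\|y\|))^d$. Integration against the rapidly decaying measure $|\nu|$ gives the result. □

**Theorem 4.2** *Let $A$ be admissible, let $\gamma$ be in the relative interior of $\operatorname{conv}A$, and let $\delta$ be sufficiently small. Suppose that $F$ is a function on $\mathbb R_*^d$ such that for each $\alpha\in A$, $(\mathrm i\xi)^\alpha F=\hat\mu_\alpha$ with $\mu_\alpha\in\mathcal L_1$. Define $f_j$ by $\hat f_j=\psi_jF$. Then*
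$$\sum_{j\in\mathbb Z^d}2^{\gamma\cdot j}[f_j]_j\le C\max_{\alpha\in A}\|\mu_\alpha\|_1,$$
*where $C$ depends only on $A$, $\gamma$ and $\delta$.*

**Proof.** Replacing $F$ by $\chi_NF$ increases the right side by at most a bounded factor and preserves $f_j$ for $\|j\|<N$. So we may assume that only finitely many $f_j$ are nonzero. We normalize so that all $\|\mu_\alpha\|_1\le1$.

Put
$$h(k)=\max_{\alpha\in A}(\alpha-\gamma)\cdot k,\qquad S(k)=\sum_{j\in k+\Lambda}2^{\gamma\cdot j}[f_j]_j .$$
Both depend only on the coset $k+\Lambda$. Since $\gamma$ is relatively interior, $|(\beta-\beta')\cdot k|\le Ch(k)$ for all $\beta,\beta'\in\operatorname{conv}A$. A coset is determined by the integers $(\alpha-\alpha')\cdot k$, so the number of cosets with $h\le t$ grows polynomially in $t$. It therefore suffices to bound the finite quantity
$$B=\sup_k2^{\theta h(k)}S(k)$$
for some $\theta>0$.

For each $\alpha$ take $\beta$ and $J$ from the definition of admissibility. Perturb $\beta$ into the relative interior and then move it towards $\alpha$. In this way we arrange that $\sigma=\beta-\alpha$ satisfies $c_0\le\sigma_i\le\frac12$ for $i\in J$, with $c_0>0$ independent of $\alpha$. As these finitely many points $\beta$ are relatively interior, there is $\theta\in(0,1)$ such that $(\beta-\gamma)\cdot k\le\theta h(k)$ for all of them and all $k$. We require $\delta\le c_0/4$.

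Fix $k$ and choose $\alpha$ with $h(k)=(\alpha-\gamma)\cdot k$, together with its $\beta,J,\sigma$. Put $\mu=\mu_\alpha$ and define $\mu^j$ by $\widehat{\mu^j}=\psi_j\hat\mu$. By Lemma 3.3(i), $[\mu^j]_j$ is comparable to $2^{\alpha\cdot j}[f_j]_j$. Hence for every $w\in\mathbb Z^d$,
$$\sum_{j\in k+\Lambda}[\mu^{j+w}]_{j+w}\le C2^{(\alpha-\gamma)\cdot(k+w)}S(k+w)\le CB2^{-\sigma\cdot(k+w)}\le CB2^{Ch(k)-\sigma\cdot w}.\tag{4.3}$$

Let $g_j$ be given by (4.2). Since $1-e^{-\mathrm it}$ has no zero on the support of $\psi$, we have $[\mu^j]_j\le C[g_j]_j$. For $j\in k+\Lambda$ choose $K_j\in\{1,2,4,\dots\}$ and a $(j,K_j)$-thin set $U_j$ with $[g_j]_j\le4K_j^{-\delta}\int_{U_j}|g_j|$. Then
$$2^{h(k)}S(k)\le C\sum_{j\in k+\Lambda}K_j^{-\delta}\int_{U_j}|g_j| .\tag{4.4}$$
Apply Lemma 4.1 separately to each value of $K_j$. This gives sets $E_j$ of $j$-density at most $\eta$ with
$$\sum_jK_j^{-\delta}\int_{U_j\setminus E_j}|g_j|\le C\sum_{K=1,2,4,\dots}K^{-\delta}\log^d(K/\eta)\le C\log^d(1/\eta).\tag{4.5}$$

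To treat the removed sets, write $g_j=\sum_wg_{j,w}$, where $w\in\mathbb Z^d$ vanishes off $J$ and
$$\hat g_{j,w}(\xi)=\widehat{\mu^{j+w}}(\xi)\prod_{i\in J}\big(1-\exp(-\mathrm i2^{-j_i}\xi_i)\big).$$
The $i$-th factor, multiplied by the reproducing cutoff $\chi(2^{-j_i-w_i-1}\xi_i)$, is a multiplier of norm at most $C\min(1,2^{w_i})$. The three parts of Lemma 3.3 now give
$$K_j^{-\delta}\int_{U_j\cap E_j}|g_{j,w}|\le C\eta^\delta2^{2\delta|w|-|w^-|}[\mu^{j+w}]_{j+w}.$$
Sum over $j$ using (4.3), and then over $w$. The latter sum converges because $|w^-|+\sigma\cdot w\ge c_0|w|\ge4\delta|w|$. With (4.4) and (4.5), we obtain
$$2^{h(k)}S(k)\le C_1\log^d(1/\eta)+C_1\eta^\delta2^{C_1h(k)}B,$$
where $C_1\ge1$ is independent of $k$ and $\eta$.

Choose $\eta$ so that the coefficient of $B$ equals $\frac12$. Then
$$2^{\theta h(k)}S(k)\le C(1+h(k))^d2^{-(1-\theta)h(k)}+\tfrac12B\le C+\tfrac12B .$$
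Taking the supremum over $k$ gives $B\le2C$. □

## 5 An upper bound on the number of derivatives

**Theorem 5.1** *If $A$ is admissible and $\mathbf 1$ is in the relative interior of $\operatorname{conv}A$, then $k(A)<\infty$.*

**Proof.** Let $f\in\mathcal W_A$, $\hat f_j=\psi_j\hat f$ and $g(x)=f_j(2^{-j}x)$. The function $g$ is integrable, and its spectrum lies where $\frac12\le|\xi_i|\le2$ for all $i$. Choose $\kappa$ with $\hat\kappa(t)=\mathrm it|t|^{d-1}$ for $\frac12\le|t|\le2$. For $v\in\Pi$ we then have $W_g(v)=\|\kappa*R_vg\|_1$, and this vanishes if $\|v\|>4$. By Proposition 3.1 and Lemma 3.4,
$$\|f_j\|_{H_d}=\|g\|_{H_d}\le C[g]_0=C2^{\mathbf 1\cdot j}[f_j]_j .$$
Theorem 4.2 with $\gamma=\mathbf 1$ gives $\|f^N\|_{H_d}\le C|f|_A$, and we let $N\to\infty$. □

**Corollary 5.2** *Let $d\ge3$ and let $A$ consist of multi-indices of degree $d$. If $\mathbf 1$ is interior to $\operatorname{conv}A$ within the hyperplane $\sum x_i=d$, then $k(A)<\infty$.*

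**Proof.** Here $L(A)=\mathbb R\mathbf 1$, so (4.1) holds whenever $J$ has two elements. Each $\alpha\in A$ has two coordinates $\alpha_a,\alpha_b\le1$. Take a third index $c$, $J=\{a,b\}$ and $\beta=\mathbf 1+\varepsilon(e_a+e_b-2e_c)$ with $\varepsilon>0$ small. □

Examples are the $d$ pure derivatives and the $d$ multi-indices $\mathbf 1+e_i-e_{i+1}$, with $i$ taken modulo $d$. To use fewer derivatives than variables, we arrange the variables in a Latin square.

**Theorem 5.3** *For every $d\ge3$ there is a set $A$ of at most $10\sqrt d$ multi-indices of degree $d$ with $k(A)<\infty$. If $d=r^2$ with $r\ge5$, then $3\sqrt d$ suffice.*

**Proof.** First let $d=r^2$ and index the variables by $(a,b)\in\mathbb Z_r^2$. Call a level set of $a$, of $b$, or of $a+b$ a *line*. There are $3r$ lines, in three parallel classes. Each line has $r$ points, and two lines of different classes meet in exactly one point.

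Let $A_1$ consist of the vectors $r1_\ell$, where $1_\ell$ is the indicator of a line $\ell$. They have degree $r^2$, and their mean over each class is $\mathbf 1$. So $\mathbf 1$ is relatively interior to $\operatorname{conv}A_1$, which has dimension at most $3r-3$.

For $\alpha=r1_\ell$ take $\beta=\mathbf 1$ and let $J$ be the complement of $\ell$. Suppose that (4.1) fails for some $u$. We may assume that $u_p=\|u\|=1$ at some point $p$. Then $u^+$ and $u^-$ each have mass at most $1$ off $\ell$. All lines have the same sum $c$ of the values of $u$. The sum off $\ell$ is $(r-1)c$, so $|c|\le\frac14$. Thus $u^-$ has mass at least $\frac34$ on each line through $p$.

If $p\in\ell$, the other two lines through $p$ give $u^-$ a mass of at least $\frac32$ off $\ell$, a contradiction.

If $p\notin\ell$, then $p$ is the only point off $\ell$ where $u>0$. The three lines through $p$ carry a mass of $u^-$ of at least $\frac94$, and they meet $\ell$ in only two points. At one of these points, say $q$, we must have $u_q\le-\frac58$. Consider the line through $q$ which differs from $\ell$ and misses $p$. Its sum is at most $-\frac58$, contradicting $|c|\le\frac14$. So $A_1$ is admissible, and Theorem 5.1 applies.

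Now let $d$ be arbitrary. For $d\le100$ the pure derivatives suffice. Otherwise put $r=\lfloor\sqrt{d-3}\rfloor$ and $s=d-r^2$, so that $3\le s\le2r+3$. The set
$$A_0=A_1\times\{se_1,\dots,se_s\}\subset\mathbb N_0^{r^2}\times\mathbb N_0^s$$
has degree $d$ and barycentre $\mathbf 1$, and its convex hull has dimension at most $3r-3+s-1<5r$.

Steinitz's theorem [5] states that an interior point of the convex hull of a set in $\mathbb R^q$ is interior to the convex hull of at most $2q$ of its points. So some $A\subseteq A_0$ with at most $10r$ elements has the same affine hull as $A_0$ and has $\mathbf 1$ in the relative interior of its convex hull. In particular $L(A)=L(A_1)\times\mathbb R\mathbf 1$.

For $\alpha\in A$ take $\beta=\mathbf 1$ and $J=\{i:\alpha_i=0\}$. If $\|u\|$ is attained among the first $r^2$ coordinates, then (4.1) was proved above. Otherwise it holds because $J$ contains $s-1\ge2$ of the last $s$ coordinates. So $A$ is admissible, and Theorem 5.1 applies. □

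With Theorem 2.1, we obtain the following rates.

**Corollary 5.4** *Let $A$ be as in Corollary 5.2 or Theorem 5.3, and let $f\in\mathcal W_A$. For every $\Omega$ of finite measure and every $n\ge1$,*
$$\|f-\operatorname{span}_nH_d\|_{\mathcal L_2(\Omega)}\le\frac{k(A)\,|\Omega|^{1/2}\,|f|_A}{\sqrt n}.$$
*For bounded $\Omega$, the error in $\mathcal L_\infty(\Omega)$ is at most $C_dk(A)|f|_A\,n^{-1/2-1/(2d)}$.*

## 6 A lower bound on the number of derivatives

Fix a real $\kappa\ne0$ whose transform is smooth and supported in $1\le|t|\le2$. For a real Schwartz function $G$ on $\mathbb R^p$, $p\ge1$, put
$$\mathcal N(G)=\int_{\mathbb R^p}\|\kappa*R_vG\|_1\,dv .$$
This is an $\mathcal L_1$-norm of the ridgelet transform [4]. Let $\varphi$ be a real Schwartz function on $\mathbb R$ with $\hat\varphi=1$ on $[-2,2]$. Then
$$c\|\hat G\|_1\le\mathcal N(G)\le C\|G\otimes\varphi\|_{H_{p+1}}.\tag{6.1}$$
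The first inequality follows from $\|\kappa*R_vG\|_1\ge|\hat\kappa(t)\hat G(tv)|$ for a fixed $t$. The second is Lemma 3.2.

The next lemma builds a function in which $N$ scales contribute to $\mathcal N$ while its highest derivative stays bounded. As in a Riesz product, the construction multiplies periodic factors with well-separated frequencies.

**Lemma 6.1** *Let $\alpha\in\mathbb N_0^p$ and $u\in\mathbb R_*^p$ satisfy $\alpha\cdot u=\mathbf 1\cdot u$. For every $N\ge1$ there are real Schwartz functions $g_\lambda$, indexed by large integers $\lambda$, such that:*

*(a) $\|D^\alpha g_\lambda\|_1\le C$;*

*(b) $\|D^\beta g_\lambda\|_1\le CN$ whenever $\beta\le\alpha$ coordinatewise and $\beta\cdot u=\alpha\cdot u$;*

*(c) for every $\zeta\in\mathcal L_1(\mathbb R)$ with spectrum in $1\le|t|\le2$,*
$$\liminf_{\lambda\to\infty}\int_{\mathbb R^p}\|\zeta*R_vg_\lambda\|_1dv\ge cN\|\zeta\|_1 .$$

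*The constants depend only on $\alpha$ and $u$.*

**Proof.** Let $I_\pm=\{i:\pm u_i>0\}$. Replacing $u$ by $-u$ if necessary, we assume $I_+\ne\emptyset$. Empty products equal $1$.

Choose a smooth even function $\omega$ of period $100$, zero on $[-8,8]$ and positive on $(8,92)$, whose Fourier coefficients have absolute sum $1$. Choose rationally independent numbers $c_{ii'}\in[1,2]$ for $(i,i')\in I_+\times I_-$. Put
$$X_l=\prod_{i\in I_+}\big(1-\chi(\lambda^{-lu_i}\xi_i)\big),\qquad Y_l=\prod_{i\in I_-}\big(1-\chi(\lambda^{-lu_i}\xi_i)\big),$$
$$\phi_l=\prod_{(i,i')\in I_+\times I_-}\omega\big(c_{ii'}(\lambda^{-(l+1)u_i}\xi_i+\lambda^{-lu_{i'}}\xi_{i'})\big),$$
and define
$$\hat g_\lambda=(\mathrm i\xi)^{-\alpha}X_1Y_N\prod_{l=1}^{N-1}\phi_l\prod_{i=1}^p\chi(\varepsilon\xi_i),\qquad \varepsilon=\tfrac1{22}\lambda^{-N\|u\|}.$$
This function is smooth, compactly supported and Hermitian, so $g_\lambda$ is a real Schwartz function. Each $\phi_l$ is a multiplier of norm at most $1$, which proves (a).

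For large $\lambda$ we have $X_lX_{l+1}=X_{l+1}$, and hence $X_1=X_N+\sum_{l<N}X_l(1-X_{l+1})$. Moreover
$$(1-X_{l+1})(1-Y_l)\phi_l=0,$$
because where the first two factors are nonzero, one of the arguments of $\omega$ lies in $[-8,8]$. Thus $\hat g_\lambda$ is a sum of $N$ terms, the $l$-th being $(\mathrm i\xi)^{-\alpha}X_lY_l$ times a multiplier of norm at most $C$. For each integer $q\ge0$, the function $t^{-q}(1-\chi(t))$ is a multiplier. By scaling, $(\mathrm i\xi)^{\beta-\alpha}X_lY_l$ has norm at most $C\lambda^{l(\beta-\alpha)\cdot u}=C$. This proves (b).

For (c), fix $l\in\{1,\dots,N\}$ and let $v=\lambda^{lu}z$ with $z\in[10,11]^p$. For $1\le|t|\le2$, the factors $X_1$, $Y_N$ and $\chi(\varepsilon\xi_i)$ equal $1$ at $\xi=tv$. So
$$\lambda^{l\alpha\cdot u}\,\hat g_\lambda(tv)=(\mathrm itz)^{-\alpha}\prod_{k=1}^{N-1}\prod_{i,i'}\omega(ts_{kii'}),\tag{6.2}$$
where, as $\lambda\to\infty$,
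$$s_{kii'}=\begin{cases}c_{ii'}z_i\,\lambda^{(l-k-1)u_i}+o(1),&k<l,\\ c_{ii'}z_{i'}\lambda^{(k-l)|u_{i'}|}+o(1),&k\ge l.\end{cases}$$

First apply to $\zeta$ the factor $(\mathrm itz)^{-\alpha}$ and the factors with $k\in\{l-1,l\}$. By continuity of translation, the result converges in $\mathcal L_1$ to a function $\zeta_\infty$. There are at most $2p^2$ such factors $\omega$, and their limiting arguments have modulus in $[10,44]$, where $\omega>0$. So on $1\le|t|\le2$ the reciprocal of the limiting product agrees with a multiplier of norm at most $C$. Hence $\|\zeta_\infty\|_1\ge c\|\zeta\|_1$, uniformly in $l$, $N$ and $z$.

The leading terms of the remaining $s_{kii'}$ contain positive powers of $\lambda$. The power and the coordinate of $z$ in a leading term determine $k$. So different terms sharing both have different coefficients $c_{ii'}$. By rational independence, in any nontrivial integer combination of these $s_{kii'}$, the highest power of $\lambda$ which occurs is multiplied by a nonzero linear form in $z$. For $z$ outside a countable union of hyperplanes, every such combination therefore tends to infinity in modulus.

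Expand the remaining factors in Fourier series. They act as a sum of translations whose coefficients have absolute sum $1$, and the distance between any two of the translations tends to infinity. Truncating the series and approximating $\zeta_\infty$ by functions of compact support, we conclude from (6.2) that for almost every $z$,
$$\lambda^{l\alpha\cdot u}\|\zeta*R_vg_\lambda\|_1\to\|\zeta_\infty\|_1\ge c\|\zeta\|_1 .$$
Finally, $dv=\lambda^{l\mathbf 1\cdot u}dz=\lambda^{l\alpha\cdot u}dz$, and the $N$ boxes $\lambda^{lu}[10,11]^p$ are disjoint for large $\lambda$. Fatou's lemma gives (c). □

**Theorem 6.2** *Let $d\ge2$ and let $A$ be a finite set of multi-indices, of arbitrary degrees, with $k(A)<\infty$. Then*

*(i) $\mathbf 1\in\operatorname{conv}A$;*

*(ii) for every $i$, some $\alpha\in A$ has $\alpha_i\ge2$;*

*(iii) $A$ has more than $\sqrt d$ elements.*

**Proof.** Call $B\subset\mathbb N_0^p$ *dominating* if $\mathcal N(G)\le C|G|_B$ for all real Schwartz functions $G$ on $\mathbb R^p$. By (6.1), deleting the last coordinate from the members of $A$ gives a dominating set with $p=d-1$.

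If (i) fails, some $u$ satisfies $(\alpha-\mathbf 1)\cdot u<0$ for all $\alpha\in A$. For a nonzero Schwartz function $f$, the seminorm of $f(2^{tu}x)$ then tends to zero as $t\to\infty$, while its supremum norm is fixed. This proves (i). By (6.1), the same argument shows that $\mathbf 1\in\operatorname{conv}B$ for every dominating $B$.

Mollifications $g$ of the characteristic function of an interval have bounded $\|g\|_1$ and $\|g'\|_1$, but unbounded $\|\hat g\|_1$. Multiplying them by a fixed function of the other variables, we see from (6.1) that a dominating set has a member with $\beta_1\ge2$. After a permutation of the variables this gives (ii). It also shows that a dominating set has at least two elements, since it cannot be $\{\mathbf 1\}$.

We prove by induction on $m$ that a dominating set $B\subset\mathbb N_0^p$ with $m$ elements satisfies
$$p\le m(m-1).$$
The case $m=1$ is vacuous. Let $m\ge2$ and suppose $p>m(m-1)$.

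Each coordinate attains its maximum over $B$ at some member. So there is $\alpha\in B$ which is maximal in at least $m$ coordinates. Since $\mathbf 1\in\operatorname{conv}B$, the vectors $\beta-\mathbf 1$, $\beta\in B$, span a space of dimension at most $m-1$. Hence some $u\ne0$, supported in $m$ of those coordinates, is orthogonal to all these vectors.

Let $I$ be the support of $u$, and let a prime denote restriction to the complement of $I$. Take $g_\lambda$ on $\mathbb R^I$ from Lemma 6.1, applied to the restrictions of $\alpha$ and $u$ to $I$. Let $G$ be a real Schwartz function of the remaining variables. We have
$$\kappa*R_{(v,v')}(g_\lambda\otimes G)=(\kappa*R_{v'}G)*R_vg_\lambda .$$
So Fatou's lemma and properties (a)–(c) give
$$cN\,\mathcal N(G)\le\liminf_{\lambda\to\infty}\mathcal N(g_\lambda\otimes G)\le C\|D^{\alpha'}G\|_1+CN\max_{\beta\in B\setminus\{\alpha\}}\|D^{\beta'}G\|_1 .$$
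Divide by $N$ and let $N\to\infty$. It follows that $\{\beta':\beta\in B\setminus\{\alpha\}\}$ is dominating. It has at most $m-1$ elements, and the number of its variables is at least $p-m>(m-1)(m-2)$. This contradicts the induction hypothesis.

Thus the cardinality $m\ge2$ of $A$ satisfies $d\le m(m-1)+1<m^2$. □

**Corollary 6.3** *For every $d\ge3$, $\ \sqrt d<m(d)\le10\sqrt d$.*

## 7 Derivatives of order at most two in each variable

By Theorem 6.2(ii), each variable must be differentiated at least twice by some member of $A$. We now show that twice is enough to improve on the constant $k_d$. Let
$$A^{(2)}=\{\alpha\in\{0,1,2\}^d:|\alpha|=d\}.$$
In this section $C$ denotes absolute constants.

**Theorem 7.1** *For odd $d\ge3$,*
$$k(A^{(2)})\le\pi^{1-d}\,d\binom{d-1}{(d-1)/2}<0.97^{\,d}\,k_d .$$
*For even $d\ge4$, $\ k(A^{(2)})\le Cd^{5/2}(2/\pi)^d$. In both cases $k(A^{(2)})\ge2^{-d}$.*

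**Proof.** Let $|f|_{A^{(2)}}\le1$; we use Proposition 3.1. The function $W_f$ is even and homogeneous of degree $-d$. For a symmetric cone, its integral over the section $v_c=1$ is therefore half its integral over the spherical section, whichever index $c$ is used. We split $\mathbb R_*^d$ into cones according to the order of the $|v_i|$, and choose $c$ separately in each.

Let $d$ be odd. A cone is specified by the set $P$ of indices of the $(d-1)/2$ largest $|v_i|$ and the index $c$ of the next largest. Put $v_c=1$ and $\alpha=2\cdot1_P+e_c$. Then $w_v=\pm v^{-\alpha}R_vD^\alpha f$, so $W_f(v)\le\prod_{i\in P}v_i^{-2}$. The integral of this bound over the section is $2^{d-1}$, and there are $d\binom{d-1}{(d-1)/2}$ cones. This gives the first inequality.

Stirling's formula gives $k_d\ge\sqrt{\pi d}\,(e/2\pi)^{d/2}e^{-1/(6d)}$, and $\binom{2q}{q}\le4^q/\sqrt{\pi q}$. So the ratio of our constant to $k_d$ is at most
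$$\Big(\frac d{2(d-1)}\Big)^{1/2}e^{1/(6d)}\Big(\frac8{\pi e}\Big)^{d/2}<0.97^{\,d}.$$

For $d=4$ the assertion follows from Corollary 5.2, so let $d\ge6$ be even. A cone is now specified by the set $P$ of indices of the $d/2-1$ largest $|v_i|$ and the next three indices $c,a,b$, in decreasing order of $|v_i|$. There are at most $Cd^{5/2}2^d$ cones. Put $v_c=1$ and $\beta=2\cdot1_P+e_c$. Then $\beta+e_a$, $\beta+e_b$ and $\beta+e_c$ belong to $A^{(2)}$.

Fix the coordinates other than $v_a,v_b$. Fix also signs and integers $1\le k\le l$, and let
$$v_a=\pm2^{-k}z_1,\qquad v_b=\pm2^{-l}z_2,\qquad z=(z_1,z_2,1),\quad z_1,z_2\in[1,2].$$
Then $v=Tz$, where $T:\mathbb R^3\to\mathbb R^d$ is the injective linear map with $(Ty)_a=\pm2^{-k}y_1$, $(Ty)_b=\pm2^{-l}y_2$, and $(Ty)_i=v_iy_3$ for the other $i$.

Put $F(y)=(\mathrm iTy)^\beta\hat f(Ty)$. The functions $\mathrm iy_1F$, $\mathrm iy_2F$, $\mathrm iy_3F$ are the transforms of the images under the transpose of $T$ of
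$$\pm2^kD^{\beta+e_a}f,\qquad\pm2^lD^{\beta+e_b}f,\qquad D^{\beta+e_c}f.$$
These images are integrable, with norms at most $2^l$. The set $\{e_1,e_2,e_3\}\subset\mathbb N_0^3$ is admissible: use its barycentre $\gamma=(\frac13,\frac13,\frac13)$ and the two zero coordinates of each member. With $\hat g_j=\psi_jF$, Theorem 4.2 gives
$$\sum_{j\in\mathbb Z^3}2^{\gamma\cdot j}[g_j]_j\le C2^l .$$

Since $d$ is even,
$$\mathrm it|t|^{d-1}\hat f(tv)=\pm v^{-\beta}\sum_j|t|\hat g_j(tz),$$
and only indices with $|j_1-j_3|,|j_2-j_3|\le3$ contribute. Apply Lemma 3.4 in $\mathbb R^3$, dilated by $2^{j_3}$, with $\hat\kappa(t)=|t|$ on $\frac12\le|t|\le2$. It shows that the $\mathcal L_1$-norm of the inverse transform of $|t|\hat g_j(tz)$, integrated over $z$, is at most $C2^{j_3}[g_j]_{j_3\mathbf 1}$. By Lemma 3.3(ii), this is at most $C2^{\gamma\cdot j}[g_j]_j$. Summing over $j$, we obtain on the chosen rectangle
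$$\iint W_f\,dv_a\,dv_b\le C2^{-k-l}\,2^l\,|v^{-\beta}|=C2^{-k}\prod_{i\in P}v_i^{-2}.$$

There are $d/2-2\ge1$ coordinates outside $P\cup\{a,b,c\}$, and in the cone each satisfies $|v_i|\le2^{1-l}\le1$. Integration over these coordinates and those in $P$ gives at most $C2^d2^{-k-l}$. Summing over $k$, $l$, the signs and the cones, and multiplying by $(2\pi)^{1-d}$, we get $Cd^{5/2}(2/\pi)^d$.

For the lower bound take $f(x)=\prod_ig(x_i)$, where $g$ is a mollification of $(1-|t|/2)^+$. Then $\|g\|_1,\|g'\|_1,\|g''\|_1\le2$, so $|f|_{A^{(2)}}\le2^d$. On the other hand $\|f\|_{H_d}\ge f(0)$, which can be made arbitrarily close to $1$. □

## 8 Discussion

The gain in Theorem 7.1 lies in the seminorm as well as in the constant. For a product $\prod_ig(x_i)$ with $g,g',g''$ integrable, the seminorm $|\cdot|_{A^{(2)}}$ grows at most exponentially with $d$, while the seminorm of [8] may be infinite. For the Gaussian $\exp(-\sum x_i^2)$, the former is at most $2.47^d$ and the latter is at least $(2\pi d/e)^{d/2}$. For this particular function, the direct estimate $2d$ of the variation in [8], for $d$ odd, is better than either general bound.

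For $d\ge3$, Corollary 5.2 and Theorem 6.2(i) decide whether a set of derivatives of order $d$ controls variation, except when $\mathbf 1$ lies on the boundary of its convex hull within the hyperplane $\sum x_i=d$. Both outcomes occur in that case, as the Latin square set and the set $\{\mathbf 1\}$ show.

We have not estimated how $k(A)$ depends on $d$ for the sets of Theorem 5.3, so exponential decrease of the constant is claimed only in Theorem 7.1. Theorem 6.2 concerns variation, and it does not exclude obtaining a rate of approximation from fewer derivatives by other means. The exponents of $n$ in Corollary 5.4 are those of Theorem 2.1; what is new there is the hypothesis. We do not know whether $m(d)/\sqrt d$ has a limit.
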